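\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,paralist,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\step}[1]{\smallskip\noindent\underline{\em #1}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{The Limits of WiFi Offloading:\\ How Much Income Can Delay Buy?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delayed WiFi offloading lets mobile data wait for a free access point, and large gains for the provider have been reported under particular demand models and pricing schemes. In this paper, we determine how large the gain can be. We consider a monopoly provider with one capacity constraint and any finite set of user types with concave valuations. The provider may post any deterministic tariff on total cellular volume, and may post different tariffs to random groups of users. The answer depends on whether users can keep the WiFi part of their traffic without buying the cellular part. If they can, and the peak share of cellular traffic is unchanged, delayed offloading multiplies the optimal income (total payments) by at most $e/(e-1)\approx1.58$, whatever the mobility, deadlines and delay disutility. This constant is sharp. If delay also flattens the peak by a factor $s$, the sharp bound is $s/(1-e^{-s})$. If users cannot separate the two parts, suppose that offloading divides the cellular volume needed for any given utility by a factor between $g$ and $Hg$. Then the optimal income lies between those of capacity upgrades by $g$ and by $Hg$, up to a factor $\ln H+\ln\ln H+O(1)$. This factor is optimal up to the additive constant, for gains and for losses.
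\end{abstract}

\section{Introduction}

Cellular capacity is expensive, while WiFi at home and at work costs its users almost nothing. Measurements show that most mobile data can reach an access point if it is allowed to wait \cite{conext,wiffler}. This technique, {\em delayed offloading}, extends the {\em on-the-spot} offloading that phones perform by default.

A provider, however, earns nothing from the offloaded bytes. Lee, Yi, Chong and Jin \cite{lee} therefore asked how much it gains. They proved that it benefits under flat and volume pricing, for a power-law demand distribution and an iso-elastic utility. Their trace-driven study found revenue gains of 21\% to 152\%, comparable to a fourfold capacity upgrade. It left open how far these findings depend on the demand model and the tariff, and it named a joint treatment of utility and delay disutility as future work.

The findings also rest on a less visible assumption. A user in \cite{lee} who does not pay the provider sends nothing, even over free WiFi. We call such offloading {\em tied}. It suits transfers that must be completed once they are started. For a backup or a prefetched video, the user can take what WiFi delivers and decide separately about the rest. We call such offloading {\em separable}.

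In this paper, we bound the value of delayed offloading in both regimes, over all concave valuations and all deterministic tariffs on total cellular volume. The provider is a monopolist with one capacity constraint, and it may divide its users into random groups. Our key messages are as follows.

\smallskip
\begin{compactenum}[(a)]
\item If offloading is separable and the peak share of cellular traffic is unchanged, the optimal income rises by at most $1/(e-1)\approx58.2\%$. This holds however much traffic is offloaded, and for every form of delay disutility.
\item The constant is sharp, and a single flat fee approaches it. Thus a free competitor can really help the provider. If delay flattens the peak by a factor $s$, the sharp factor is $s/(1-e^{-s})$. Without random groups, the factor is at most $1+s$.
\item If offloading is tied, and the volume savings vary by at most a factor $H$, it acts as a capacity upgrade up to a factor $\ln H+\ln\ln H+O(1)$.
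\item That factor is optimal up to the additive constant. Tied offloading can cut the income by such a factor even if the provider redesigns its whole tariff.
\end{compactenum}

\section{Related Work}

The closest work is \cite{lee}. Park et al.~\cite{park} studied monopoly and duopoly markets in which delayed offloading is itself a priced service. Joe-Wong et al.~\cite{joewong} analyzed the adoption of a supplementary network. Nguyen et al.~\cite{nguyen} showed that free spectrum can lower consumer surplus. These papers work with specific demand or pricing models. To our knowledge, no earlier bound on the value of offloading holds for all valuations and tariffs.

In mechanism design, Hart and Reny \cite{hr} discovered that lower values can raise the optimal revenue from several goods; see also \cite{hartline}. Rubinstein and Weinberg \cite{rw} bounded the effect by a constant for independent goods, and showed that it is unbounded for two correlated goods. Theorem~\ref{thm:sep} concerns one divisible good with arbitrary valuations. Here the effect is caused by limited supply, and we find its exact size. Kremer and Snyder \cite{ks} compared selling before and after a private risk is realized, which parallels flat and volume pricing. Our first example uses capped linear valuations as in \cite{dhp}.

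Chawla et al.~\cite{ctt} proved that perturbing {\em prices} by a factor $c$ costs an $O(\log c)$ factor in revenue. Tied offloading perturbs {\em volumes}, which can change prices under a general tariff by any factor. Theorem~\ref{thm:tied} therefore needs a different construction. Its lower bound uses a valuation that Caragiannis et al.~\cite{cjk} used against linear pricing. We also borrow standard tools: monotone comparative statics \cite{ms}, summation of incentive constraints \cite{myerson}, the integral behind the $1-1/e$ bound for first-price auctions \cite{st}, and random shifting \cite{hm}.

\section{Model}

We compare the on-the-spot market ($o=0$) with the delayed market ($o=1$). Table~\ref{tbl:not} lists the main notation.

\begin{table}[t]
\caption{Main Notation}\label{tbl:not}
\centering
\begin{tabular}{|c|l|}
\hline
Variable & Definition\\ \hline\hline
$V_i^o(y)$ & Value of cellular volume $y$ to type $i$ in market $o$\\ \hline
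$m(y)$ & Payment for cellular volume $y$\\ \hline
$K$ & Largest admissible daily cellular load\\ \hline
$I_o(K)$ & Optimal income in market $o$\\ \hline
$\bar I_o(K)$ & Optimal income with a single tariff\\ \hline
$s$ & Factor by which delay flattens the peak\\ \hline
$g$, $Hg$ & Bounds on the volume saving of tied offloading\\ \hline
\end{tabular}
\end{table}

\subsection{Network and Traffic Model}

\subsubsection{Network model}
There are finitely many user types, each a continuum of users. No bound will depend on the number of types. WiFi is free. As in \cite{lee}, we work with expected daily volumes.

\subsubsection{Separable traffic}
A user generates a continuum of requests with finite total volume. A request delivered after $d\in\{0,\dots,D\}$ slots is worth $v(d)$ per unit, where $0\le v(d)\le v(0)$ and $v(0)$ is bounded. A dropped request is worth zero. Values and WiFi contacts may be correlated in any way. When a request is generated, the user knows $v(0)$, and the request leaves at once if WiFi is present.

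Otherwise, in market 0, she sends it on the cellular network or drops it. In market 1 she may also hold it. In each later slot she may use WiFi if it is present, use the cellular network, drop the request, or keep waiting. She may randomize and use any forecasts she has. We let $V_i^o(y)$ be the supremum of her utility over policies with cellular volume at most $y$, minus the supremum for volume zero.

\subsubsection{Tied traffic}
This is the model of \cite{lee} with a general utility. A user chooses bounded volumes $x(c)\ge 0$ for finitely many traffic classes $c$, such as time slots. Her utility $u_i(x)$ is continuous, concave and nondecreasing, with $u_i(0)=0$. A fixed fraction $\kappa_i^o(c)>0$ of class $c$ must use the cellular network. Thus
\[
V_i^o(y)=\max\Big\{u_i(x):\ \sum_c\kappa_i^o(c)x(c)\le y\Big\}.
\]

\subsection{Market Model}

\subsubsection{Users and Provider}
The provider first posts a tariff $m$. Each user then chooses $y\ge0$ to maximize $V_i^o(y)-m(y)$. Ties are resolved as the provider wishes, and a type may be divided among finitely many best responses. The {\em income} of an outcome is the sum of payments, and its {\em load} is the sum of cellular volumes.

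\subsubsection{Pricing}
The provider may divide the population at random into finitely many groups, post a tariff to each, and leave a group unserved. Let $I_o(K)$ be the supremum of the income over outcomes with load at most $K$. This function is finite, nondecreasing and, because outcomes can be mixed, concave. Let $\bar I_o(K)$ be the supremum when all users face one tariff.

\section{Analysis of the Offloading Market}

\subsection{Assumptions and Definitions}

\begin{compactenum}[\bf {A}1.]
\item {\em One capacity constraint.} In market $o$, a fixed share $\psi_o$ of the load falls in the busiest slot. A capacity $C$ then allows a load $K_o=C/\psi_o$. We write $s=K_1/K_0$. In the notation of \cite{lee}, $\psi_o=\kappa_{\rm peak}/\kappa_{\rm avg}$.
\item {\em Valuations.} Each $V_i^o$ is continuous, concave, nondecreasing and eventually constant, with $V_i^o(0)=0$.
\item {\em Tariffs.} A tariff is any nondecreasing, lower semicontinuous $m:[0,\infty)\to[0,\infty]$ with $m(0)=0$.
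\end{compactenum}
\smallskip

Assumption {\bf A3} covers flat, volume and tiered pricing, overage charges, and refunds for unused data. It excludes lotteries and time-dependent prices. Our theorems use the traffic models only through the following two properties.

\begin{definition}
The markets satisfy {\em substitution} if $V_i^0-V_i^1$ is nondecreasing for every $i$. They have {\em spread} $(g,H)$, where $g>0$ and $H\ge1$, if for all $i$ and $y$,
\begin{equation}\label{eq:spread}
V_i^0(gy)\le V_i^1(y)\le V_i^0(Hgy).
\end{equation}
\end{definition}

\begin{proposition}[Traffic Models]\label{prop:model}
Both traffic models satisfy {\bf A2}. Separable traffic satisfies substitution. Tied traffic has spread $(g,H)$ whenever $g\le\kappa_i^0(c)/\kappa_i^1(c)\le Hg$ for all $i$ and $c$.
\end{proposition}

The two regimes differ already in the simplest case. Let deadlines be hard, and let every request miss WiFi with the same probability $\kappa^o$, independently of its value. Let $u_i(x)$ be the value of a user's best $x$ units, and put $g=\kappa^0/\kappa^1\ge1$. Tied traffic has $V_i^o(y)=u_i(y/\kappa^o)$, so $I_1(K)=I_0(gK)$. Separable traffic has $V_i^o(y)=\kappa^ou_i(y/\kappa^o)$, so by concavity
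\[
I_1(K)=I_0(gK)/g\le I_0(K).
\]
In this case, apart from peak flattening, the whole gain is due to the tie. The theorems below treat arbitrary populations.

\subsection{Separable offloading}

\begin{theorem}[Largest Gain from Separable Offloading]\label{thm:sep}
Assume {\bf A2}, {\bf A3} and substitution. Let $G(s)=s/(1-e^{-s})$.
\begin{enumerate}[(i)]
\item For all $K,s>0$,
\[
I_1(sK)\le G(s)\,I_0(K).
\]
In particular, $I_1(K)\le\frac{e}{e-1}I_0(K)$.
\item For all $s,\delta>0$, there are separable traffic and a $K>0$ such that $I_0(K)>0$ and one flat fee in market 1 earns at least $(G(s)-\delta)I_0(K)$ with load $sK$.
\item For all $K,s>0$, $\bar I_1(sK)\le(1+s)\bar I_0(K)$.
\end{enumerate}
\end{theorem}

All proofs are in the Appendix. We first explain why there can be any gain. Suppose that all users value their urgent traffic equally, but need different volumes for it. On the spot, a light user fills her plan with bulk traffic of low value. To discourage this, the provider must charge for volume, and it then loses part of what the light user would pay. Delayed offloading moves the bulk traffic to WiFi, and one flat fee collects the full value from everyone.

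The gain is limited because the on-the-spot provider can imitate any delayed tariff after adding a floor on the average price per byte. Users who were above the floor pay no less than before. Any extra traffic also pays at least the floor. Averaging over floors gives $G(s)$.

Theorem~\ref{thm:sep} has three further consequences.

\smallskip
\noindent{\bf\em Network cost.} Let $s=1$, and let the cost be any nondecreasing function of the load. Take a delayed outcome with income $I$, and apply (i) with $K$ equal to its load. Its revenue net of cost exceeds the optimal on-the-spot net revenue by at most $I/e$.

\smallskip
\noindent{\bf\em Flat versus volume.} Under a volume price, substitution makes on-the-spot demand at least as large as delayed demand. By serving a fraction of its users, the on-the-spot provider matches both load and income. So for $s=1$ volume pricing gains nothing, while flat pricing attains the worst case. The same ordering of gains was observed for tied traffic in \cite{lee}.

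\smallskip
\noindent{\bf\em Many cells.} Suppose that the provider can price several user segments separately. In each market, let a segment's volume be spread over cells and slots in fixed shares, with no on-the-spot share above $s$ times the corresponding delayed share. Apply (i) to each segment, with $K$ equal to its delayed load divided by $s$. The factor $G(s)$ then holds with a capacity constraint for every cell and slot.

\subsection{Tied offloading}

Put $h=\ln H$ and
\[
F(H)=\Big(\frac{h+2}{h+1}\Big)^2\Big(1+\frac{h+4+\ln(h+2)}{1-e^{-h-2}}\Big).
\]
Let $f(H)\ge1$ solve $f-\ln f=1+h$. As $H\to\infty$,
\begin{align*}
F(H)&=\ln H+\ln\ln H+7+o(1),\\
f(H)&=\ln H+\ln\ln H+1+o(1).
\end{align*}

\begin{proposition}[Perturbing Volumes]\label{prop:pert}
Let $V_i$ and $U_i$ satisfy {\bf A2} and $V_i(x/H)\le U_i(x)\le V_i(x)$ for all $i$ and $x$. Under {\bf A3}, their optimal incomes satisfy $I_U(HK)\ge I_V(K)/F(H)$ for all $K>0$.
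\end{proposition}

\begin{theorem}[Tied Offloading as an Upgrade]\label{thm:tied}
Assume {\bf A2}, {\bf A3} and spread $(g,H)$.
\begin{enumerate}[(i)]
\item For all $K>0$,
\[
\frac{I_0(gK)}{F(H)}\le I_1(K)\le F(H)\,I_0(HgK).
\]
\item If $F(H)$ is replaced by a number below $f(H)$, each inequality fails for some valuations with spread $(g,H)$.
\item If it is replaced by a number below $1+\ln H$, each fails already for tied traffic with a single class.
\end{enumerate}
\end{theorem}

The logarithm has a simple source. Volume is the only signal by which the provider tells users apart. If heavy users offload more, the volumes of all users can become equal, and the signal is lost. Unequal offloading can likewise create a signal where there was none. Theorem~\ref{thm:tied} says that no tariff, however elaborate, makes either effect much larger than in these examples.

In particular, let $g\ge1$ and $s\ge1$. Then tied offloading lowers the optimal income by at most a factor $F(H)$. It raises the income whenever a capacity upgrade by $gs$ would multiply the income by more than $F(H)$.

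\section{Numerical Illustration}

\subsection{Setup}
We use the offloading indicators reported in \cite{lee} and treat {\bf A1} as exact. The on-the-spot values are $\kappa_{\rm avg}=.44$ and $\kappa_{\rm peak}=.0044$. Table~\ref{tbl:num} evaluates Theorem~\ref{thm:sep} for the three delay scenarios of that paper. We use no new traces.

\begin{table}[h]
\caption{Bounds for separable traffic}\label{tbl:num}
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Delay & $\kappa_{\rm avg}$ & $\kappa_{\rm peak}$ & $s$ & $G(s)$ & $G(s/4)$\\ \hline\hline
short & .28 & .0026 & 1.08 & 1.63 & 1.14\\
medium & .23 & .0020 & 1.15 & 1.68 & 1.15\\
long & .15 & .0013 & 1.15 & 1.69 & 1.15\\ \hline
\end{tabular}
\end{table}

\subsection{Results}
\noindent{\bf\em 1) Longer deadlines barely move the bound:}
With these values of $s$, separable offloading raises the optimal income by less than 70\% for every population. The larger figures in \cite{lee} do not contradict this. They concern tied traffic, restricted tariffs, and revenue net of cost.

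\smallskip
\noindent{\bf\em 2) An upgrade is never much worse:}
A fourfold upgrade replaces $s$ by $s/4$. Separable offloading therefore beats such an upgrade by at most about 15\% in income.

\section{Concluding Remark and Future Work}

In this paper, we bounded what delayed offloading is worth to a monopoly provider. When users can take WiFi delivery on its own, the income rises by at most the sharp factor $s/(1-e^{-s})$. Larger gains within our market model require a failure of substitution, such as a tie between WiFi and cellular delivery. Tied offloading acts as a capacity upgrade, up to a logarithm of its spread.

Several questions remain. The exact factor for a single tariff lies between $G(s)$ and $1+s$. The function $F$ is loose for small $H$, since the true factor at $H=1$ is one. We have not treated user surplus, competing providers, or prices that steer traffic between slots.

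\begin{thebibliography}{99}
\bibitem{conext} K. Lee, I. Rhee, J. Lee, S. Chong, and Y. Yi, ``Mobile data offloading: How much can WiFi deliver?'' {\em ACM CoNEXT}, 2010.
\bibitem{wiffler} A. Balasubramanian, R. Mahajan, and A. Venkataramani, ``Augmenting mobile 3G using WiFi,'' {\em ACM MobiSys}, 2010.
\bibitem{lee} J. Lee, Y. Yi, S. Chong, and Y. Jin, ``Economics of WiFi offloading: Trading delay for cellular capacity,'' arXiv:1207.6607.
\bibitem{park} H. Park, Y. Jin, J. Yoon, and Y. Yi, ``On the economic effects of user-oriented delayed Wi-Fi offloading,'' {\em WiOpt}, 2014.
\bibitem{joewong} C. Joe-Wong, S. Sen, and S. Ha, ``Offering supplementary network technologies: Adoption behavior and offloading benefits,'' arXiv:1209.5004.
\bibitem{nguyen} T. Nguyen, H. Zhou, R. Berry, M. Honig, and R. Vohra, ``The cost of free spectrum,'' arXiv:1507.07888.
\bibitem{hr} S. Hart and P. Reny, ``Maximal revenue with multiple goods: Nonmonotonicity and other observations,'' {\em Theoretical Economics}, 2015.
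\bibitem{hartline} J. Hartline, ``Revenue non-monotonicity in matching markets,'' arXiv:2602.20439.
\bibitem{rw} A. Rubinstein and S. M. Weinberg, ``Simple mechanisms for a subadditive buyer and applications to revenue monotonicity,'' arXiv:1501.07637.
\bibitem{ks} M. Kremer and C. Snyder, ``Preventives versus treatments,'' {\em Quarterly Journal of Economics}, 2015.
\bibitem{dhp} N. Devanur, N. Haghpanah, and C.-A. Psomas, ``Optimal multi-unit mechanisms with private demands,'' arXiv:1704.05027.
\bibitem{ctt} S. Chawla, Y. Teng, and C. Tzamos, ``Buy-many mechanisms are not much better than item pricing,'' arXiv:1902.10315.
\bibitem{cjk} I. Caragiannis, Z. Jiang, and A. Kerentzis, ``Bounds on the revenue gap of linear posted pricing for selling a divisible item,'' arXiv:2007.08246.
\bibitem{ms} P. Milgrom and C. Shannon, ``Monotone comparative statics,'' {\em Econometrica}, 1994.
\bibitem{myerson} R. Myerson, ``Optimal auction design,'' {\em Mathematics of Operations Research}, 1981.
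\bibitem{st} V. Syrgkanis and \'E. Tardos, ``Composable and efficient mechanisms,'' {\em ACM STOC}, 2013.
\bibitem{hm} D. Hochbaum and W. Maass, ``Approximation schemes for covering and packing problems in image processing and VLSI,'' {\em Journal of the ACM}, 1985.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Proposition \ref{prop:model}}

\step{Separable traffic.}
Both valuations are nondecreasing and eventually constant. They are concave because policies can be mixed.

Fix $y\ge0$, and let $p$ be the right derivative of $V_i^0$ at $y$. It is finite because values are bounded. On the spot, it is optimal to send requests in decreasing order of $v(0)$. Hence the requests generated outside WiFi with $v(0)>p$ have volume at most $y$.

Take a delayed policy with cellular volume $y+\delta$, where $\delta>0$. At least $\delta$ of this volume consists of requests with $v(0)\le p$. Drop a random part of these, of volume $\delta$, instead of sending it. The new policy has volume $y$ and loses at most $p\delta$ in utility. It follows that $V_i^1(y+\delta)\le V_i^1(y)+p\delta$ for all $\delta>0$. So $V_i^1$ is continuous, and its right derivative never exceeds that of $V_i^0$. This is substitution.

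\step{Tied traffic.}
Here $V_i^o$ is the value of a concave program over a compact box. It is continuous at zero because all $\kappa_i^o(c)$ are positive, and {\bf A2} follows. If $\sum_c\kappa_i^0x\le gy$, then $\sum_c\kappa_i^1x\le y$. If $\sum_c\kappa_i^1x\le y$, then $\sum_c\kappa_i^0x\le Hgy$. These implications give \eqref{eq:spread}. \done

\subsection{Two Lemmas}

For a tariff $m$ and $q>0$, let $m_q(y)=\max\{m(y),qy\}$. This is again a tariff.

\begin{lemma}[Price Floor]\label{lem:floor}
Assume substitution. Suppose that a user facing $m$ in market 1 chooses $y$ and pays $P\ge qy$. Then, facing $m_q$ in market 0, she has a best response that costs at least $P$.
\end{lemma}

\noindent{\em Proof.} We have $m_q(y)=m(y)=P$. For $y'<y$,
\begin{align*}
V^0(y)-V^0(y')&\ge V^1(y)-V^1(y')\\
&\ge m(y)-m(y')\ge m_q(y)-m_q(y').
\end{align*}
So some best response is at least $y$, and $m_q$ is nondecreasing. \done

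\begin{lemma}[Bound for All Tariffs]\label{lem:all}
Let type $j\in\{1,\dots,n\}$ have mass $N_j-N_{j-1}$, where $0=N_0<\dots<N_n$. Suppose that it maximizes $W_j(y)-\pi(y)$, where $W_j(0)=\pi(0)=0$, and put $W_0=0$. Then the total of $\pi$ over all users is at most
\[
\sum_{j=1}^n\sup_y\big[N_jW_j(y)-N_{j-1}W_{j-1}(y)\big].
\]
The same bound holds when random groups face different $\pi$.
\end{lemma}

\noindent{\em Proof.} By averaging, it suffices to treat one $\pi$ and one response $y_j$ per type. Let $u_j=W_j(y_j)-\pi(y_j)\ge0$. Type $j-1$ could choose $y_j$, so $u_{j-1}-u_j\ge W_{j-1}(y_j)-W_j(y_j)$. Therefore
\begin{align*}
\sum_j(N_j-N_{j-1})u_j&=N_nu_n+\sum_{j\ge2}N_{j-1}(u_{j-1}-u_j)\\
&\ge\sum_{j\ge2}N_{j-1}\big(W_{j-1}(y_j)-W_j(y_j)\big).
\end{align*}
Subtracting this from $\sum_j(N_j-N_{j-1})W_j(y_j)$ gives the claim. \done

\subsection{Proof of Theorem \ref{thm:sep}}

\step{Step 1: Proof of (i).}
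Let $\lambda\ge0$ be a supergradient of the concave function $I_0$ at $K$, and put $\Pi=I_0(K)-\lambda K$. Every outcome in market 0 satisfies
\begin{equation}\label{eq:lag}
\text{income}-\lambda\cdot\text{load}\le\Pi .
\end{equation}
In particular, $\Pi\ge0$.

Fix an outcome in market 1 with income $I$ and load $L\le sK$. For $z>0$, let $M(z)$ be the total payment of the users whose volume $y$ and payment $P$ satisfy $y\le zP$. In market 0, keep the same groups and replace each tariff $m$ by $m_{1/z}$. By Lemma~\ref{lem:floor}, this gives an income $J\ge M(z)$. The load is at most $zJ$, because every byte costs at least $1/z$ on average. By \eqref{eq:lag},
\begin{equation}\label{eq:M}
M(z)\le\frac{\Pi}{1-\lambda z}\qquad\text{whenever }\lambda z<1.
\end{equation}

If $\lambda=0$, letting $z\to\infty$ gives $I\le\Pi=I_0(K)$, and $G(s)\ge1$. Now let $\lambda>0$. A paying user has $y=\int_0^\infty P\,\mathbf 1\{y>zP\}\,dz$. Sum this over users, and put $\bar z=(1-e^{-s})/\lambda$. By \eqref{eq:M},
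\[
L\ge\int_0^{\bar z}\big(I-M(z)\big)\,dz\ge\frac{(1-e^{-s})I-s\Pi}{\lambda}.
\]
Hence $(1-e^{-s})I\le s(\lambda K+\Pi)=sI_0(K)$.

\step{Step 2: Proof of (ii).}
For $j=1,\dots,n$, let $N_j=e^{sj/n}$ and $z_j=1-1/N_j$. Put $N_0=0$, and give type $j$ the mass $N_j-N_{j-1}$. A user of type $j$ has volume $z_j$ of urgent traffic, worth $1/z_j$ per unit at once and nothing later. She also has volume $1-z_j$ of bulk traffic, worth $1$ per unit at any time. WiFi is absent when traffic is generated and present one slot later. Then
\begin{align*}
V_j^1(y)&=\min\{y/z_j,\,1\},\\
V_j^0(y)&=\min\{y/z_j,\ 1+y-z_j,\ 2-z_j\}.
\end{align*}

In market 1, under the flat fee $1$, every user subscribes and consumes $z_j$. The income is $e^s$, and the load is
\[
L_n=\sum_j(N_j-N_{j-1})z_j=e^s-1-(n-1)(1-e^{-s/n}).
\]

In market 0, put $W_j(y)=V_j^0(y)-y$ and $\pi(y)=m(y)-y$. Then
\[
N_jW_j(y)=\min\{y/z_j,1\}-N_j\max\{y-1,0\}.
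\]
This is at most $1$ and is nonincreasing in $j$. By Lemma~\ref{lem:all}, income minus load is at most $1$ in every outcome. So $0<I_0(K)\le1+K$ for all $K>0$.

Take $K=L_n/s$. As $n\to\infty$, we have $L_n\to e^s-1-s$, and so $1+K\to(e^s-1)/s$. The ratio $e^s/(1+K)$ tends to $G(s)$.

\step{Step 3: Proof of (iii).}
Fix a single tariff $m$ in market 1 with income $I$ and load at most $sK$. After subdividing types, let type $i$ have mass $n_i$, choose $y_i$ and pay $P_i$. For $q>0$, let $B_i(q)$ be the set of pairs (volume, payment) of its best responses to $m_q$ in market 0. If $P_i>qy_i$, keep only the pairs with payment at least $P_i$. This set is nonempty by Lemma~\ref{lem:floor}. It is locally bounded in $q$, since $qy\le\sup V_i^0$ at every best response.

We check that its graph is closed. Let $q_k\to q>0$, and let pairs in $B_i(q_k)$ converge to $(y,P)$. The optimal net utility is continuous in $q$, because $|m_q(y)-m_{q'}(y)|\le|q-q'|y$ wherever $m$ is finite. So $V_i^0(y)-P$ is the optimal net utility at $q$, which gives $m_q(y)\ge P$. Lower semicontinuity gives $m_q(y)\le P$. Thus $y$ is a best response with payment $P$. Finally, $P_i>qy_i$ implies $P_i>q_ky_i$ for large $k$, and hence $P\ge P_i$.

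It follows that $S(q)=\sum_in_i\,\mathrm{conv}\,B_i(q)$ is nonempty, convex and locally bounded, with closed graph. Each of its points is the pair (load, income) of an outcome of $m_q$, and satisfies
\[
\text{income}\ge\max\{q\cdot\text{load},\ I-qsK\}.
\]
The second bound holds because the types with $P_i\le qy_i$ paid at most $qsK$ in total.

Let $q^*$ be the infimum of those $q$ for which $S(q)$ has a point with load at most $K$. All large $q$ qualify. If $q^*=0$, then $\bar I_0(K)\ge I$. Otherwise, limits from both sides show that $S(q^*)$ has a point with load at most $K$ and a point with load at least $K$. By convexity, it has a point with load exactly $K$. Its income is at least $\max\{q^*K,\,I-sq^*K\}\ge I/(1+s)$. \done

\subsection{Proof of Proposition \ref{prop:pert}}

Put $\epsilon=1/(h+2)$ and
\[
a=h+2,\quad b=2+\ln(1/\epsilon),\quad\Lambda=a+b,\quad\beta=(1-\epsilon)^2.
\]
Fix an outcome for the valuations $V_i$, with income $I>0$ and load at most $K$. Fix also $q>0$, to be chosen in Step 5. Call a user {\em retained} if her payment $P$ and volume $y$ satisfy $P>0$ and $P\ge qy$. Retained users pay at least $I-qK$ in total.

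Steps 1--4 are applied to each group separately. Groups with no retained user are left unserved.

\step{Step 1: Levels.}
Let $P_1<\dots<P_n$ be the distinct payments of the retained users in the group. Let $y_j$ be the largest volume among those who pay $P_j$, and put $P_0=y_0=0$. The tariff is nondecreasing, so $y_0<y_1<\dots<y_n$. Also $P_j\ge qy_j$. A retained user who pays $P_j$ is at {\em level} $j$. Her valuation satisfies
\begin{equation}\label{eq:ic}
V(y_j)-V(y_k)\ge P_j-P_k\qquad(0\le k<j).
\end{equation}
Define
\[
\rho_j=\max_{0\le k<j}\frac{P_j-P_k}{y_j-y_k},\qquad Q_j=\min_{j\le k\le n}\rho_ky_k.
\]
Taking $k=0$ in the maximum gives $\rho_j\ge q$ and $\rho_jy_j\ge P_j$. Hence $Q_j\ge P_j$, and $Q_j$ is nondecreasing in $j$.

\step{Step 2: A scale on which both prices and volumes grow.}
Put $\tau_0=0$ and
\[
\tau_j-\tau_{j-1}=(P_j-P_{j-1})/Q_j\in(0,1].
\]
For $t\in(0,\tau_n]$, let $j(t)$ be the least $j$ with $\tau_j\ge t$. Put $Q(t)=Q_{j(t)}$ and $P(t)=\int_0^tQ$, so that $P(\tau_j)=P_j$. For $0<t\le t'\le\tau_n$ and $1\le k\le j\le n$, we claim that
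\begin{align}
P(t)&\le e^{-(t'-t)}P(t'),\label{eq:c1}\\
Q(t)&\le\min\{1,e^{1-(t'-t)}\}\,Q(t'),\label{eq:c2}\\
y_k&\le e^{1-(\tau_j-\tau_k)}\,y_j.\label{eq:c3}
\end{align}
Inequality \eqref{eq:c1} holds because $P'=Q\ge P$ almost everywhere. For $t'\le t+1$, \eqref{eq:c2} is the monotonicity of $Q$. For $t'>t+1$, it follows from $Q(t)\le P(t+1)$, \eqref{eq:c1} and $P(t')\le Q(t')$.

For \eqref{eq:c3}, call an index $k'$ {\em binding} if $Q_{k'}=\rho_{k'}y_{k'}$. The index $n$ is binding. If $k'$ is the first binding index above $k$, then $Q_{k+1}=\dots=Q_{k'}$, and so
\[
\tau_{k'}-\tau_k=\frac{P_{k'}-P_k}{\rho_{k'}y_{k'}}\le1-\frac{y_k}{y_{k'}}\le\min\Big\{1,\ln\frac{y_{k'}}{y_k}\Big\}.
\]
Starting from $k$, move repeatedly to the next binding index until $j$ is reached or passed. The moves that do not pass $j$ advance $\tau$ by at most $\ln(y_j/y_k)$ in total. A last move that passes $j$ advances it by at most $1$. This proves \eqref{eq:c3}.

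\step{Step 3: The new tariff.}
For $t\in(0,\tau_n]$, let $Y(t)=y_{j(t+a)}$ if $t+a\le\tau_n$, and $Y(t)=Hy_n$ otherwise. {\em Plan} $t$ has price $\beta Q(t)$ and volume cap
\[
x(t)=\min\{Y(t),\ HQ(t)/q\}.
\]
Both are nondecreasing in $t$. Draw $\omega$ uniformly from $(0,\Lambda]$, and offer the plans $\omega,\omega+\Lambda,\dots$ that lie in $(0,\tau_n]$. A positive volume costs the price of the cheapest offered plan that covers it, and $\infty$ if there is none. Only finitely many tariffs arise, so the draw is a division into finitely many random groups.

\step{Step 4: Payments.}
Suppose that plan $t$ is offered and that $\Delta=\tau_j-t\in[0,a]$. We show that a user at level $j$, now with valuation $U$, has a best response that costs at least $\beta Q(t)$. Put
\[
r=\min\{y_j,\ e^{1-\Delta}y_j,\ Q(t)/q\}.
\]
By \eqref{eq:c2}, $Q_j\le\rho_jy_j$ and $\rho_j\ge q$, we have
\begin{equation}\label{eq:r}
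\rho_jr\ge Q(t).
\end{equation}

Next, $x(t)\ge Hr$. This is immediate if $t+a>\tau_n$. Otherwise $j(t+a)\ge j$, and \eqref{eq:c3} gives $Y(t)\ge e^{a-\Delta-1}y_j=He^{1-\Delta}y_j$.

Let $\ell$ be the cap of the preceding offered plan, or $0$ if there is none. We claim that
\begin{equation}\label{eq:l}
\ell\le\epsilon r,\qquad\sigma:=\frac{V(y_j)-V(\ell)}{y_j-\ell}\ge(1-\epsilon)\rho_j.
\end{equation}
If there is no preceding plan, concavity and \eqref{eq:ic} give $\sigma\ge\rho_j$.

Otherwise $\ell=x(t-\Lambda)$. Put $k=j(t-b)$, so that $\ell\le Y(t-\Lambda)=y_k$. Since $\tau_k<t-b+1$, we have $\tau_j-\tau_k>\Delta+b-1>0$. Now \eqref{eq:c3} and \eqref{eq:c1} give
\[
y_k\le\epsilon e^{-\Delta}y_j,\qquad P_k\le\epsilon P_j.
\]
By \eqref{eq:c2}, we also have $\ell\le He^{1-\Lambda}Q(t)/q\le\epsilon Q(t)/q$. Hence $\ell\le\epsilon r$.

For $k\le k'<j$, we have $\ell\le y_{k'}$, so concavity and \eqref{eq:ic} give $(P_j-P_{k'})/(y_j-y_{k'})\le\sigma$. For $k'<k$,
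\[
\frac{P_j-P_{k'}}{y_j-y_{k'}}\le\frac{P_j}{y_j-y_k}\le\frac{P_j-P_k}{(1-\epsilon)(y_j-y_k)}\le\frac{\sigma}{1-\epsilon}.
\]
Taking the maximum over $k'$ proves \eqref{eq:l}.

Since $\ell\le r\le y_j$, concavity, \eqref{eq:l} and \eqref{eq:r} yield
\begin{align*}
U(x(t))-U(\ell)&\ge V(r)-V(\ell)\ge\sigma(r-\ell)\\
&\ge(1-\epsilon)^2\rho_jr\ge\beta Q(t).
\end{align*}
So plan $t$ is at least as good as every earlier plan and as not subscribing. Later plans cost no less, so the user has the required best response.

The interval $[\tau_j-a,\tau_j]$ is shorter than $\Lambda$, so it contains at most one offered plan. By \eqref{eq:c1}, her expected payment is at least
\[
\frac\beta\Lambda\int_{\max\{0,\tau_j-a\}}^{\tau_j}Q(t)\,dt\ge\frac{P_j}{F_0},\qquad F_0:=\frac{\Lambda}{\beta(1-e^{-a})}.
\]

\step{Step 5: Capacity.}
Summing over all groups gives an income $J\ge(I-qK)/F_0$. Every cap is at most $H/(\beta q)$ times its price, so the load is at most $HJ/(\beta q)$. Serve a random fraction $\min\{1,\beta qK/J\}$ of the users. The load is then at most $HK$, and the income is $\min\{J,\beta qK\}$. With $q=I/(K(1+\beta F_0))$, this income is at least
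\[
\frac{\beta I}{1+\beta F_0}=\frac{I}{F(H)}.
\]
Taking the supremum over outcomes completes the proof. \done

\subsection{Proof of Theorem \ref{thm:tied}}

\step{Step 1: Proof of (i).}
For the left inequality, apply Proposition~\ref{prop:pert} with $V=V^0$, $U(x)=V^1(x/(Hg))$ and load $gK$. Here $I_U(HgK)=I_1(K)$. For the right inequality, apply it with $V=V^1$, $U(x)=V^0(gx)$ and load $K$. Here $I_U(HK)=I_0(HgK)$. In both cases the hypothesis is \eqref{eq:spread}.

\step{Step 2: Reduction for (ii) and (iii).}
Let $V(x/H)\le U(x)\le V(x)$ for every type. Each of the choices
\begin{align*}
V^0&=V,& V^1(y)&=U(Hgy),\\
V^0&=U,& V^1(y)&=V(gy)
\end{align*}
has spread $(g,H)$. Take $K$ so large that capacity never binds. Rescaling the volume axis then leaves the optimal income unchanged. It thus suffices to make $I_V/I_U$ large without a capacity constraint.

In both examples below, $V_j(y)=\min\{y,\theta_j\}$ with $\theta_j=e^{-\delta(j-1)}$ for $j=1,\dots,n$. Type $j$ has mass $N_j-N_{j-1}$, where $N_j=1/\theta_j$ and $N_0=0$. The volume price $1$ shows that
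\[
I_V\ge1+(n-1)(1-e^{-\delta}).
\]

\step{Step 3: Proof of (ii).}
Write $f=f(H)$. Following \cite{cjk}, let
\[
\varphi(t)=\begin{cases}t,&0\le t\le1/f,\\ (1+\ln(ft))/f,&1/f\le t\le H,\\ 1,&t\ge H.\end{cases}
\]
The equation for $f$ makes $\varphi$ continuous. It is concave, it satisfies $\min\{t/H,1\}\le\varphi(t)\le\min\{t,1\}$, and $t\varphi'(t)\le1/f$ almost everywhere. So $U_j(x)=\theta_j\varphi(x/\theta_j)$ is admissible in Step 2.

We have $N_1U_1\le1$, and for $j\ge2$,
\[
N_jU_j(x)-N_{j-1}U_{j-1}(x)=\varphi(x/\theta_j)-\varphi(x/\theta_{j-1})\le\delta/f.
\]
Lemma~\ref{lem:all} gives $I_U\le1+(n-1)\delta/f$. Let $n\to\infty$ and then $\delta\to0$. The resulting lower bound on $I_V/I_U$ tends to $f$.

\step{Step 4: Proof of (iii).}
Take $\delta=h/(n-1)$, so that $\theta_j\in[1/H,1]$. (If $H=1$, take a single type.) Let $U_j(x)=V_j(\theta_jx)=\theta_j\min\{x,1\}$. Under either choice in Step 2, each user's two valuations differ by a constant rescaling of volume in $[g,Hg]$. They therefore come from tied traffic with one class.

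All the functions $N_jU_j$ equal $\min\{x,1\}$, so Lemma~\ref{lem:all} gives $I_U\le1$. The lower bound on $I_V$ tends to $1+\ln H$ as $n\to\infty$. \done

\end{document}
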